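\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}

\newcommand{\opal}{\textnormal{\textsc{Opal}}}
\newcommand{\ninf}[1]{\lVert #1\rVert_\infty}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Regret Bound for\\ Online Probe Allocation in Network Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{}
\maketitle

\begin{abstract}
The best way to divide a probing budget in network tomography depends on the link parameters that the probes are meant to reveal. Wang et al.\ proposed an algorithm, \opal{}, that learns this division online, and bounded its regret under a Lipschitz condition and a concentration condition. We prove their bound from one counting observation: every probe has a fixed ceiling above which it is never selected. No estimate of how far the algorithm lags behind its moving target is needed. The proof gives the stated rate and confidence level, with explicit constants. It also corrects one coefficient. With $M$ probes, the term due to initial sampling needs a factor $M-1$ in general. A one-link example shows that the bound is false without this factor and that no smaller factor suffices. In a case study on the classical star network, the same argument improves the regret after $T$ probes from $O(\sqrt{\log T/T})$ to $O(\log T/T)$.
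\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{etwork} tomography recovers the parameters of individual links from measurements taken at the edge of a network~\cite{caceres}. Different probes are informative about different links, and optimal experimental design~\cite{pukelsheim} prescribes how often to use each one. This prescription depends on the unknown parameters, so it has to be learned while probing.

The online probe allocation algorithm (\opal{}) of Wang et al.~\cite{wang} does so for a network with $L$ links, $M$ probes and a budget of $T$ rounds. It first performs each probe $\xi T$ times. Afterwards it always performs the probe that is furthest below its estimated optimal share. The main result of that paper, \cite[Theorem~1]{wang}, states that with probability at least $1-1/T$ the regret satisfies
\begin{equation}\label{eq:printed}
R_T\le C\rho+\alpha\xi\,\ind{\exists m:\phi_m^*<\xi+C\rho},
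\end{equation}
where
\begin{equation}\label{eq:rho}
\rho:=\left(\frac{\log(LT)}{\xi T}\right)^{\gamma}.
\end{equation}
Here $\bm\phi^*$ is the optimal allocation and $C=c_0\alpha\beta c_{\max}$. The constants $\alpha,\beta,c_{\max},\gamma$ come from the two conditions in Section~\ref{sec:conditions}. The factor $c_0$ may depend on the network and the probes, but not on $T$.

The analysis in~\cite{wang} separates the error of the estimated optimal allocation from the \emph{lag} between that estimate and the actual allocation. The lag is the hard part, because the estimate keeps moving in response to the algorithm's own decisions. We show that it does not have to be analyzed.

\subsection{Contributions}

$\blacktriangleright$ First, we give a three-step proof of the regret bound (Theorem~\ref{thm:main}). Suppose all estimated allocations are within $\epsilon$ of $\bm\phi^*$. Then probe $m$ can be selected only while its count is at most
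\[
T\max\{\xi,\ \phi_m^*+\epsilon\}.
\]
This ceiling is the same in every round of both phases. So no probe ends far above the larger of $\xi$ and its optimal share. Since the shares sum to one, this also limits how far any probe can fall short. The only other ingredient is a union bound.

$\blacktriangleright$ Second, we settle the coefficient of $\xi$ in~\eqref{eq:printed}. We obtain~\eqref{eq:printed} as printed for both choices of $\xi$ used in~\cite{wang}, and for every $\xi$ once the Lipschitz constant $\alpha$ is enlarged to $(M-1)\alpha$ (Corollary~\ref{cor:printed}). Without that enlargement, \eqref{eq:printed} is false in general, and $M-1$ is the best possible factor (Proposition~\ref{prop:sharp}).

$\blacktriangleright$ Third, the counting argument does not involve the design criterion. It therefore applies to the classical star network, whose criterion is not globally Lipschitz, and gives regret $O(\log T/T)$ there (Section~\ref{sec:case}).

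\subsection{Related Works}

He et al.~\cite{he} studied probe allocation through Fisher information and gave an iterative scheme with an asymptotic guarantee. The model, algorithm and conditions used here are those of Wang et al.~\cite{wang}, whose argument is the only earlier one we know of for~\eqref{eq:printed}. It passes through the estimated allocations at two different times, uses twelve labeled inequalities, and treats small and large optimal shares in separate cases. Its central lag estimate, inequality~(k), is justified only informally. Our proof needs neither the intermediate allocations nor these cases, and it uses no result of~\cite{wang}.

The ingredients of our counting argument come from the bandit literature. The second phase of \opal{} is a form of the direct tracking rule of Garivier and Kaufmann~\cite{gk}, which has a precursor in Antos et al.~\cite{antos}. Those analyses already use that the selected arm is under-sampled, and that upper bounds on proportions imply lower bounds. The guarantee in~\cite[Lemma~8]{gk} holds after an unspecified time and for forced exploration of order $\sqrt t$, so it does not give~\eqref{eq:printed}. Examining the last pull of an arm under a fixed budget is a device used for optimistic rules by Carpentier et al.~\cite{carpentier} and Shekhar et al.~\cite{shekhar}. Yagouti et al.~\cite{yagouti} derive limit theorems for a family containing direct tracking. They consider the last time an arm is under-sampled or forced, and control an auxiliary process from that time on.

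We claim none of these devices as new. The simplification comes from comparing each count of \opal{} with a single number fixed by the horizon, which leaves no evolution in time to control.

\section{Modeling and Formulation}

The links $\ell=1,\dots,L$ have unknown parameters $\bm\mu=(\mu_\ell)$. In each round $t=1,\dots,T$, the learner performs a probe $m_t\in\{1,\dots,M\}$ and receives a fresh observation whose law depends on $m_t$ and $\bm\mu$. Let $S_{m,t}$ count the uses of probe $m$ in the first $t$ rounds, with $S_{m,0}=0$. The \emph{actual allocation} $\bm\phi_T$ has entries $\phi_{m,T}=S_{m,T}/T$ and lies in the probability simplex $\Delta^{M-1}$.

A design criterion $F(\bm\mu;\bm\phi)$ assigns a cost to each allocation in a set $\mathcal F\subseteq\Delta^{M-1}$. This set consists of the allocations that identify $\bm\mu$, and it contains the interior of the simplex. For example, if $\bm I_m(\bm\mu)$ is the Fisher information matrix of probe $m$, the A-optimal criterion is
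\[
F(\bm\mu;\bm\phi)=\tr\Big[\Big(\sum_m\phi_m\bm I_m(\bm\mu)\Big)^{-1}\Big].
\]
Write $\bm\phi^*(\bm\mu')$ for the minimizer of $F(\bm\mu';\cdot)$, and put $\bm\phi^*=\bm\phi^*(\bm\mu)$. The \emph{regret} is\footnote{As in~\cite{wang}, the definition presupposes $\bm\phi_T\in\mathcal F$. This is automatic once every probe has been performed.}
\[
R_T:=F(\bm\mu;\bm\phi_T)-F(\bm\mu;\bm\phi^*).
\]
We take $M,T\ge2$, since otherwise there is nothing to prove. Logarithms are natural, and $a_+:=\max\{a,0\}$.

\section{The \opal{} Algorithm}

Given $\xi\in(0,1)$, \opal{}~\cite{wang} acts in round $t$ as follows.
\begin{itemize}
\item \emph{Initial phase.} If some probe has $S_{m,t-1}<\xi T$, it performs one such probe, chosen at random.
\item \emph{Chasing phase.} Otherwise, it computes the maximum likelihood estimate (MLE) $\hat{\bm\mu}_t$ from the first $t-1$ observations and sets the target $\hat{\bm\phi}_t^*=\bm\phi^*(\hat{\bm\mu}_t)$. It then performs a probe with the largest score
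\begin{equation}\label{eq:score}
\hat\phi_{m,t}^*-S_{m,t-1}/t .
\end{equation}
\end{itemize}
The pseudocode in~\cite{wang} writes $S_{m,t}$ for the count available when $m_t$ is chosen, which is our $S_{m,t-1}$.

\section{Analysis}

We recall the hypotheses of~\cite{wang} in Section~\ref{sec:conditions}, and state and prove the regret bound in Section~\ref{sec:regret}.

\subsection{Conditions on Network Tomography}\label{sec:conditions}

\begin{condition}[Lipschitz Continuity]\label{cond:lip}
There are $\alpha,\beta>0$ such that, for all $\bm\phi,\bm\phi'\in\mathcal F$ and all feasible parameters $\bm\mu'$,
\begin{align*}
F(\bm\mu;\bm\phi)-F(\bm\mu;\bm\phi')&\le\alpha\ninf{\bm\phi-\bm\phi'},\\
\ninf{\bm\phi^*(\bm\mu')-\bm\phi^*(\bm\mu)}&\le\beta\ninf{\bm\mu'-\bm\mu}.
\end{align*}
\end{condition}

\begin{condition}[Estimator Concentration]\label{cond:conc}
There are $c_{\ell,m}\ge0$ and $\gamma_{\ell,m}>0$ such that, for each link $\ell$, chasing round $t$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
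\[
|\hat\mu_{\ell,t}-\mu_\ell|\le\sum_m c_{\ell,m}\left(\frac{\log\delta^{-1}}{S_{m,t-1}}\right)^{\gamma_{\ell,m}}.
\]
\end{condition}

Put $c_{\max}:=\max_\ell\sum_m c_{\ell,m}$, which we take to be positive, and $\gamma:=\min_{\ell,m}\gamma_{\ell,m}$. In~\cite{wang} this exponent is called $\gamma_{\min}$ and is at most $1/2$. We allow any $\gamma\le1$.

\subsection{Regret of \opal{}}\label{sec:regret}

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{cond:lip} and~\ref{cond:conc}. Let $\xi\in(0,1)$, and let $\rho$ be as in~\eqref{eq:rho}. With probability at least $1-1/T$, \opal{} satisfies
\begin{equation}\label{eq:main}
R_T\le C\rho+\alpha\sum_{m}(\xi-\phi_m^*)_+,
\end{equation}
where $C=2M\alpha(1+\beta c_{\max})$.
\end{theorem}

\textbf{Implications of Theorem~\ref{thm:main}.}
The constant has the form $C=c_0\alpha\beta c_{\max}$ required in~\eqref{eq:printed}, since $c_0=2M(1+1/(\beta c_{\max}))$ depends only on the network and the probes. The sum in~\eqref{eq:main} is the total amount by which the initial quotas exceed the optimal shares. Bounding it gives the indicator form.

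\begin{corollary}\label{cor:printed}
Whenever~\eqref{eq:main} holds,
\begin{equation}\label{eq:indicator}
R_T\le C\rho+(M-1)\alpha\xi\,\ind{\exists m:\phi_m^*<\xi}.
\end{equation}
Hence~\eqref{eq:printed} holds for every $\xi$ if $(M-1)\alpha$ is taken as the Lipschitz constant in Condition~\ref{cond:lip}. It holds with $\alpha$ itself in each of the following cases:
\begin{enumerate}
\item[(i)] $M=2$, or at most one probe has $\phi_m^*<\xi$;
\item[(ii)] $\xi\le T^{-\gamma/(1+\gamma)}$, with $c_0$ doubled.
\end{enumerate}
\end{corollary}

\begin{proof}
The sum in~\eqref{eq:main} vanishes unless some $\phi_m^*<\xi$. It equals $M\xi-\sum_m\min\{\xi,\phi_m^*\}$, and the subtracted sum either has a term $\xi$ or equals $1$. This gives~\eqref{eq:indicator}. In case~(i), the sum in~\eqref{eq:main} is at most $\xi$. In case~(ii), $\xi\le(\xi T)^{-\gamma}\le2\rho$ because $\log(LT)\ge1/2$, so~\eqref{eq:indicator} gives $R_T\le2C\rho$.
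\end{proof}

Both rates derived in~\cite{wang} follow. Up to logarithmic factors, the regret is $O(T^{-\gamma})$ for a constant $\xi\le\min_m\phi_m^*$, and $O(T^{-\gamma/(1+\gamma)})$ for $\xi=T^{-\gamma/(1+\gamma)}$. For general $\xi$, the factor $M-1$ is needed.

\begin{proposition}\label{prop:sharp}
For all integers $M\ge2$ and $k\ge1$, there is an A-optimal design problem with one link and $M$ probes that satisfies Conditions~\ref{cond:lip} and~\ref{cond:conc}, with $\alpha=k^{-2}$ and $\gamma=1/2$, and has the following property. If $M\lceil\xi T\rceil\le T$, then every run of \opal{} has
\[
R_T\ge\Big(\frac{k}{k+1}\Big)^2(M-1)\alpha\xi .
\]
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. For $M=k=3$ and $\xi=1/4$, it gives $R_T\ge\frac98\alpha\xi$ for all large $T$. Since $\rho\to0$, this contradicts~\eqref{eq:printed} for every $C$ independent of $T$. Taking $k$ large shows that no smaller factor can replace $M-1$ in~\eqref{eq:indicator}.

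\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $x:=\log(LT^2)/(\xi T)$, so that $x\ge1/T$ and $x^\gamma\le2\rho$. If $x>1$, then $R_T\le\alpha\le2\alpha\rho$ and we are done. So let $x\le1$, and put $\epsilon:=\beta c_{\max}x^\gamma$.

\textbf{Step 1. All targets are accurate.}
Apply Condition~\ref{cond:conc} with $\delta=1/(LT^2)$ to every link and chasing round. With probability at least $1-1/T$, all of these at most $LT$ inequalities hold. We work on this event. In a chasing round $t$ every count is at least $\xi T$, so
\begin{equation}\label{eq:target}
\ninf{\hat{\bm\phi}_t^*-\bm\phi^*}\le\beta\max_\ell\sum_m c_{\ell,m}x^{\gamma_{\ell,m}}\le\epsilon .
\end{equation}

\textbf{Step 2. Every count has a ceiling.}
Suppose probe $m$ is selected in round $t$. In the initial phase, $S_{m,t-1}<\xi T$. In the chasing phase, the scores~\eqref{eq:score} sum to $1/t$, so the largest is positive and
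\[
S_{m,t-1}<t\,\hat\phi_{m,t}^*\le T(\phi_m^*+\epsilon).
\]
A count starts at zero and rises by one at each selection. Therefore $S_{m,T}\le T\max\{\xi,\phi_m^*+\epsilon\}+1$ for every $m$, and
\begin{equation}\label{eq:ceiling}
\phi_{m,T}-\phi_m^*\le(\xi-\phi_m^*)_++\epsilon+1/T .
\end{equation}

\textbf{Step 3. The shares sum to one.}
The entries of $\bm\phi_T-\bm\phi^*$ sum to zero, so none is larger in absolute value than the sum of the positive ones. By~\eqref{eq:ceiling},
\begin{equation}\label{eq:alloc}
\ninf{\bm\phi_T-\bm\phi^*}\le\sum_m(\xi-\phi_m^*)_++M\Big(\epsilon+\frac1T\Big).
\end{equation}
Since $1/T\le x\le x^\gamma$, we have $\epsilon+1/T\le2(1+\beta c_{\max})\rho$. Now $R_T\le\alpha\ninf{\bm\phi_T-\bm\phi^*}$ gives~\eqref{eq:main}.
\end{proof}

\textbf{Lazy updates.}
Wang et al.\ also propose recomputing the target only every $B$ rounds, and they evaluate this variant by simulation. A target kept from an earlier chasing round still satisfies~\eqref{eq:target}. Theorem~\ref{thm:main} therefore holds unchanged for every $B$, provided the estimate and the target are computed in the first chasing round.

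\section{Case Study for Classical Network Tomography}\label{sec:case}

Consider the lossy star network of~\cite[Section~V-A]{wang}. The links deliver packets independently, with probabilities $\bm\mu\in(0,1)^L$. There are $M=L$ unicast probes, whose paths are the rows of an invertible matrix $\bm Q\in\{0,1\}^{M\times L}$. Probe $m$ succeeds with probability $\nu_m=\prod_\ell\mu_\ell^{Q_{m,\ell}}$. The A-optimal criterion is~\cite{he}
\begin{equation}\label{eq:star}
\begin{split}
F(\bm\mu;\bm\phi)&=\sum_m\frac{A_m}{\phi_m},\\
A_m&=\frac{1-\nu_m}{\nu_m}\sum_\ell\mu_\ell^2\,(\bm Q^{-1})_{\ell,m}^2>0 .
\end{split}
\end{equation}
This function is unbounded near the boundary of the simplex, so the first half of Condition~\ref{cond:lip} fails on $\mathcal F$. However, the derivation of~\eqref{eq:alloc} from~\eqref{eq:target} used no property of $F$. It remains available, and it yields a better rate than the $O(\sqrt{\log T/T})$ stated in~\cite{wang}.

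\begin{theorem}\label{thm:star}
In this network, fix $0<\xi<\min_m\phi_m^*$. There is a constant $C'$, depending only on $\bm\mu$, $\bm Q$ and $\xi$, such that for all sufficiently large $T$, \opal{} has $R_T\le C'\log T/T$ with probability at least $1-1/T$.
\end{theorem}

Appendix~\ref{app:star} contains the proof. The gain comes from the quadratic behavior of $F$ at an interior minimum. Fontaine et al.~\cite{fontaine} obtain a comparable fast rate for linear regression when the covariates form a basis.

\section{Conclusion}

The regret bound for \opal{} follows from a fixed ceiling on each probe count and the fact that the counts sum to $T$. This argument recovers the rates of~\cite{wang} under the same two conditions and gives the sharp coefficient for the cost of initial sampling. It also covers lazy updates and the classical star network.

\begin{thebibliography}{10}

\bibitem{caceres}
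R.~C\'aceres, N.~G. Duffield, J.~Horowitz, and D.~Towsley, ``Multicast-based inference of network-internal loss characteristics,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~7, 1999.

\bibitem{pukelsheim}
F.~Pukelsheim, \emph{Optimal Design of Experiments}. SIAM, 2006.

\bibitem{wang}
X.~Wang, Y.-Z.~J. Chen, M.~Guedes de Andrade, M.~Hajiesmaili, J.~C.~S. Lui, T.~He, and D.~Towsley, ``Optimal online probe allocation for classical and quantum network tomography,'' arXiv:2504.21549, version of October 2025.

\bibitem{he}
T.~He, C.~Liu, A.~Swami, D.~Towsley, T.~Salonidis, A.~I. Bejan, and P.~Yu, ``Fisher information-based experiment design for network tomography,'' in \emph{Proc. ACM SIGMETRICS}, 2015.

\bibitem{gk}
A.~Garivier and E.~Kaufmann, ``Optimal best arm identification with fixed confidence,'' in \emph{Proc. COLT}, 2016. arXiv:1602.04589.

\bibitem{antos}
A.~Antos, V.~Grover, and C.~Szepesv\'ari, ``Active learning in multi-armed bandits,'' in \emph{Proc. ALT}, 2008.

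\bibitem{carpentier}
A.~Carpentier, A.~Lazaric, M.~Ghavamzadeh, R.~Munos, and P.~Auer, ``Upper-confidence-bound algorithms for active learning in multi-armed bandits,'' in \emph{Proc. ALT}, 2011.

\bibitem{shekhar}
S.~Shekhar, T.~Javidi, and M.~Ghavamzadeh, ``Adaptive sampling for estimating multiple probability distributions,'' arXiv:1910.12406, 2019.

\bibitem{yagouti}
R.~Yagouti, R.~Degenne, and E.~Kaufmann, ``On response-adaptive targeting strategies for multi-treatment experiments,'' arXiv:2606.17777, 2026.

\bibitem{fontaine}
X.~Fontaine, P.~Perrault, M.~Valko, and V.~Perchet, ``Online A-optimal design and active linear regression,'' in \emph{Proc. ICML}, 2021. arXiv:1906.08509.

\end{thebibliography}

\appendices

\section{Detailed Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Take one link on which packets have independent $\mathcal N(\mu,1)$ delay variations, with $\mu\in\mathbb R$ unknown. Probe~$1$ reports the average over $k+1$ packets. Each other probe reports the average over $k$ packets. The Fisher informations are $k+1$ and $k$ respectively, so
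\[
F(\mu;\bm\phi)=\frac1{k+\phi_1},\qquad\bm\phi^*(\mu)=(1,0,\dots,0)
\]
for every $\mu$. Condition~\ref{cond:lip} holds with $\alpha=k^{-2}$ and $\beta=1$.

Because the target is constant, the selections of \opal{} do not depend on the observations. Given the selections, the MLE in a chasing round $t$ is the average of $n\ge S_{1,t-1}$ independent $\mathcal N(\mu,1)$ variables. A standard normal variable $Z$ satisfies $\mathbb P(|Z|>z)\le e^{-z^2/2}$ for $z\ge0$. So the error is at most $\sqrt{2\log\delta^{-1}/S_{1,t-1}}$ with probability at least $1-\delta$. Thus Condition~\ref{cond:conc} holds with $c_{1,m}=\sqrt2$ and $\gamma_{1,m}=1/2$ for all $m$.

If $M\lceil\xi T\rceil\le T$, the initial phase is completed, and so $1-\phi_{1,T}\ge(M-1)\xi$. Hence
\[
R_T=\frac{1-\phi_{1,T}}{(k+\phi_{1,T})(k+1)}\ge\frac{(M-1)\xi}{(k+1)^2},
\]
which is the claimed bound.\qed

The example also shows where the factor is lost in~\cite{wang}. Case~(2) of that proof gives every probe with $\phi_m^*>\xi$ a lag that tends to zero. Here probe~$1$ pays for the initial samples of all the others, and its lag is at least $(M-1)\xi$.

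\section{Detailed Proof of Theorem~\ref{thm:star}}\label{app:star}

\textbf{Step 1. The criterion.}
In the coordinates $\bm\nu$, the inverse Fisher information is $\bm D=\diag(\nu_m(1-\nu_m)/\phi_m)$. The map $\bm\nu\mapsto\bm\mu=\exp(\bm Q^{-1}\log\bm\nu)$, with $\exp$ and $\log$ taken entrywise, has Jacobian $\bm J=\diag(\bm\mu)\bm Q^{-1}\diag(\bm\nu)^{-1}$. Expanding $F=\tr(\bm J\bm D\bm J^\top)$ gives~\eqref{eq:star}.

Put $F^*=(\sum_m\sqrt{A_m})^2$ and $p_m=\sqrt{A_m/F^*}$. Since $\sum_mp_m=\sum_m\phi_m=1$,
\begin{equation}\label{eq:chi}
F(\bm\mu;\bm\phi)-F^*=F^*\sum_m\frac{(\phi_m-p_m)^2}{\phi_m}.
\end{equation}
Thus $\phi_m^*=p_m$, which is a smooth function of $\bm\mu\in(0,1)^L$.

\textbf{Step 2. The targets.}
Draw $T$ independent outcomes of each probe in advance, and reveal them in order as the probe is used. By Hoeffding's inequality, the mean of the first $s$ outcomes of probe $m$ differs from $\nu_m$ by more than $u$ with probability at most $2e^{-2su^2}$. Take a union bound over all $m$ and all integers $s\in[\xi T,T]$. With probability at least $1-1/T$, the empirical success rates $\hat{\bm\nu}_t$ in every chasing round then satisfy
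\[
\ninf{\hat{\bm\nu}_t-\bm\nu}\le\sqrt{\frac{\log(2MT^2)}{2\xi T}} .
\]
For $\hat{\bm\nu}$ in a small closed ball around $\bm\nu$, the vector $\exp(\bm Q^{-1}\log\hat{\bm\nu})$ lies in $(0,1)^L$. It maximizes the likelihood of each probe separately, so it is the MLE. The target is therefore a smooth, and hence Lipschitz, function of $\hat{\bm\nu}$ on this ball. For large $T$, it follows that~\eqref{eq:target} holds with $\epsilon=O(\sqrt{\log T/T})$.

\textbf{Step 3. The regret.}
Since $\xi<\min_m\phi_m^*\le1/M$, the initial phase is completed for large $T$, and so $\phi_{m,T}\ge\xi$ for all $m$. The sum in~\eqref{eq:alloc} is zero. Substituting~\eqref{eq:alloc} into~\eqref{eq:chi} gives
\[
R_T\le\frac{F^*M^3}{\xi}\Big(\epsilon+\frac1T\Big)^2=O\Big(\frac{\log T}{T}\Big),
\]
as claimed.\qed

\end{document}
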